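\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\cl}[1]{\overline{#1}}
\newcommand{\enc}[1]{\langle #1\rangle}

\begin{document}

\title{On canonical systems of pseudo-intents for arbitrary hedges
  on finite residuated lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We show that every formal context over a finite residuated lattice with an
  arbitrary hedge has a canonical system of pseudo-intents. The system is given
  by an explicit recursion, is preserved by all symmetries of the data, and is
  computable in polynomial time from any complete set of graded attribute
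  implications. Its base is at most $r$ times as large as a minimal one, where
  $r$ is the number of join-irreducible idempotent values of the hedge, and no
  symmetric choice of bases has a better worst-case ratio. The classic recursion
  over subsets yields a system of pseudo-intents in all contexts if and only if
  all values of the hedge are idempotent. For such hedges, we describe all
  systems of pseudo-intents and list them with polynomial delay from a complete
  set. For every other hedge on a finite BL-chain, it is coNP-complete to decide
  whether a given set of implications has just one system.
\end{abstract}

\section{Introduction}
This paper asks how much of the Guigues--Duquenne theorem~\cite{GD} remains true
for data with graded attributes. Dependencies in such data are expressed by graded
attribute implications like
\[
  \{{}^{0.8\!}/\text{\emph{heavy}},{}^{1\!}/\text{\emph{old}}\}
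  \Rightarrow \{{}^{0.9\!}/\text{\emph{high consumption}}\},
\]
whose degrees come from a residuated lattice~$\mathbf L$. A hedge on $\mathbf L$
determines what the rule demands of an object which satisfies its antecedent only
in part. Under globalization it demands nothing. Under the identity, the object
must satisfy the consequent at least as well as the antecedent.

In the classic case, pseudo-intents single out one base of each data table. The
base depends on the data alone, it is minimal, and it is defined by a recursion
over subsets. Its graded counterparts are bases given by \emph{systems of
pseudo-intents}~\cite{BCV}. Vychodil characterized them by witnessed
non-redundancy~\cite{Vy1} and then proved that they exist whenever $\mathbf L$ is
finite~\cite{Vy2}. For hedges other than globalization, however, a table may have
many systems, of different sizes. This is the reason why even recent algorithms
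for the graded Guigues--Duquenne base assume globalization~\cite{Ko}.

We prove the following for every finite $\mathbf L$ and every hedge. The number $r$
is defined in Section~\ref{sec:prelim}; if $\mathbf L$ is a chain, it is the number
of non-zero idempotent values of the hedge.
\begin{enumerate}
\item
  Every table has a canonical system of pseudo-intents, which can be computed in
  polynomial time from any complete set of implications
  (Theorems~\ref{th:canon} and~\ref{th:poly}). The main idea is to reverse the
  classic recursion and to go from larger intents to smaller ones.
\item
  The canonical base is at most $r$ times as large as a minimal base, and no method
  which respects the symmetries of the data can guarantee a smaller factor
  (Theorems~\ref{th:upper} and~\ref{th:lower}). All tables have just one system
  only under globalization (Corollary~\ref{cor:unique}).
\item
  Systems can be selected in all tables by a recursion over subsets if and only if
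  all values of the hedge are idempotent (Theorem~\ref{th:inductive}). In that
  case, \emph{all} systems can be listed with polynomial delay from a complete set
  (Theorem~\ref{th:list}).
\end{enumerate}
For finite BL-chains, we also show that the last result extends to no other
hedge unless $\mathrm P=\mathrm{NP}$, and that counting the systems is
$\#\mathrm P$-complete for every hedge except globalization
(Theorem~\ref{th:tri}).

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:survey} reviews
earlier work. Section~\ref{sec:results} deals with the canonical system.
Section~\ref{sec:all} deals with the set of all systems and closes with open
problems.

\section{Preliminaries}\label{sec:prelim}
We follow~\cite{BV}, where the basic facts recalled here can be found. Throughout,
$\mathbf L=\langle L,\wedge,\vee,\otimes,\rightarrow,0,1\rangle$ is a
\emph{finite} residuated lattice with $0\ne1$. That is, $L$ is a lattice with bounds
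$0$ and $1$, $\langle L,\otimes,1\rangle$ is a commutative monoid, and
$a\otimes b\le c$ iff $a\le b\rightarrow c$. We write $ab$ for $a\otimes b$ and
call $a$ idempotent if $aa=a$. A finite BL-chain is an ordinal sum of finite
\L ukasiewicz chains~\cite{Ha}. In such a chain, multiplication by an idempotent
is the minimum, and each interval between consecutive idempotents carries the
\L ukasiewicz multiplication.

A hedge is a map ${}^*\colon L\to L$ with $1^*=1$, $a^*\le a$,
$(a\rightarrow b)^*\le a^*\rightarrow b^*$, and $a^{**}=a^*$. Its set of values
\[
  H=\{a^*;\,a\in L\}
\]
contains $0$ and $1$ and is closed under $\otimes$ and $\vee$. Globalization is the
hedge with $H=\{0,1\}$. We say that \emph{$H$ is idempotent} if all its elements are.

A \emph{level} is a non-zero idempotent of $H$ which is not the supremum of two
smaller idempotents of $H$. The number of levels is denoted by $r$. Each idempotent
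of $H$ is a supremum of levels, so $r=1$ iff $0$ and $1$ are the only idempotents in
$H$. A non-zero idempotent $j\in H$ is a level iff
\begin{align}
  j\le c\vee d \text{ implies } j\le c \text{ or } j\le d \qquad (c,d\in H).
  \label{eq:prime}
\end{align}
Sufficiency is clear. For necessity, $j\le c\vee d$ gives
$j=(jc\vee jd)^{2n}\le(jc)^n\vee(jd)^n\le j$, and both $(jc)^n$ and $(jd)^n$ are
idempotent for large $n$. Note also that $cj=j$ whenever $c\ge j$.

Let $Y$ be a finite set of attributes. Inclusion, union, and intersection of
$\mathbf L$-sets $A\in L^Y$ are componentwise, and so are the multiple $cA$ and the
shift $c\rightarrow A$. Thus $cA\subseteq M$ iff $A\subseteq c\rightarrow M$. The
symbol $\subset$ denotes strict inclusion. We write $\{{}^{a\!}/y\}$ for the
$\mathbf L$-set with degree $a$ at $y$ and $0$ elsewhere, and omit $a$ if $a=1$.

A graded (or fuzzy) attribute implication, shortly a FAI, is a formula
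$A\Rightarrow B$ with $A,B\in L^Y$. An $\mathbf L$-set $M$ is its model if
$S(A,M)^*\le S(B,M)$, where $S(A,M)=\bigwedge_{y}(A(y)\rightarrow M(y))$.
Equivalently,
\begin{align}
  cA\subseteq M \text{ implies } cB\subseteq M \text{ for all } c\in H.
  \label{eq:model}
\end{align}
The set $\mathrm{Mod}(\Gamma)$ of models of a set $\Gamma$ of FAIs is closed under
intersections and under shifts by elements of $H$. By~\eqref{eq:model}, the least
model containing a given $\mathbf L$-set is found in polynomial time by forward
chaining with the \emph{ordinary rules} ``if $cA\subseteq M$, add $cB$ to $M$''.

A (formal) context is a finite family of rows $I_x\in L^Y$. Its \emph{intents} are
the intersections of $\mathbf L$-sets $c\rightarrow I_x$ with $c\in H$. A subset of
$L^Y$ closed under arbitrary intersections and under these shifts is the set of
intents of the context which has its members as rows. The least intent containing
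$A$, usually written $A^{\downarrow\uparrow}$, is denoted by $\cl A$ and called the
closure of $A$. Since $c\rightarrow\cl{cA}$ is an intent containing $A$,
\begin{align}
  c\,\cl A\subseteq\cl{cA}\subseteq\cl A \qquad (c\in H).
  \label{eq:shift}
\end{align}
A set $\Gamma$ of FAIs is \emph{complete} if its models are exactly the intents. In
that case $B\subseteq\cl A$ for all $A\Rightarrow B\in\Gamma$. A \emph{base} is a
complete set with no complete proper subset. We denote by $\beta$ the least size of
a complete set, and call bases of this size \emph{minimal}.

In complexity statements, $\mathbf L$ and ${}^*$ are fixed and the input is $Y$
together with a set $\Gamma$ of FAIs. The intents are then the models of $\Gamma$.

\section{Systems of Pseudo-Intents: Overview and Related Work}\label{sec:survey}
Let us say that $M$ \emph{respects} $A$ if $M$ is a model of $A\Rightarrow\cl A$.
Otherwise, $M$ \emph{violates} $A$ \emph{via} some $c\in H$, meaning that
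$cA\subseteq M$ and $c\,\cl A\nsubseteq M$. Intents respect every $A$, and each
non-intent violates itself. The definition from~\cite{BCV} can be put as follows.
A set $\mathcal P$ of non-intents is a \emph{system of pseudo-intents}, shortly a
\emph{system}, if
\begin{itemize}
\item[(S1)] every non-intent violates some member of $\mathcal P$, and
\item[(S2)] distinct members of $\mathcal P$ respect each other.
\end{itemize}
Condition (S1) says that $\{P\Rightarrow\cl P;\,P\in\mathcal P\}$ is complete, and
(S2) says that its non-redundancy is witnessed by the antecedents
\cite[Theorem~10]{Vy1}. Clearly, no system properly contains another one.

Pollandt~\cite{Po} used the classic recursion instead. We call a non-intent $P$ a
\emph{Pollandt pseudo-intent} if $\cl Q\subseteq P$ for every Pollandt
pseudo-intent $Q\subset P$. These $\mathbf L$-sets satisfy (S1) but need not
satisfy (S2). Under globalization, they form the only system and give a minimal
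base~\cite{BV}.

Two methods are known for general hedges. The graph-based method~\cite{BVg,BV} finds
all systems by testing the maximal independent sets of a graph whose vertices are
all the non-intents. The rewriting method~\cite{Vy2} turns a complete set into one
system in polynomial time, and shows that every context has a system of size
$\beta$ \cite[Corollary~3]{Vy2}. Its result depends on the complete set it starts
from. As in~\cite{Vy2}, our algorithms start from a complete set. If only the
table is given, then even the classic pseudo-intents cannot be listed in
output-polynomial time unless $\mathrm P=\mathrm{NP}$~\cite{Ba}.

We use the classic technique of quasi-closed sets, see~\cite{Wi}. Graded versions
of these sets are studied by Ojeda-Hern\'andez et al.~\cite{OCCM}. Each step of our
recursion resembles Stumme's base relative to background
implications~\cite{St}, with the background supplied by the previous steps. The
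\L ukasiewicz case of Theorem~\ref{th:upper} has a continuous relative in the
theorem of Allamigeon and Katz~\cite{AK} on non-redundant representations of
tropical polytopes by half-spaces.

\section{Results}\label{sec:results}
Fix a context. A \emph{quasi-intent} is a non-intent $P$ such that every
$A\subseteq P$ satisfies $\cl A\subseteq P$ or $\cl A=\cl P$. Equivalently, $P$ is a
non-intent and $P\cap D$ is an intent for every intent $D\nsupseteq P$.

\begin{lemma}\label{le:quasi}
  Let $P$ and $Q$ be quasi-intents and let $M$ be a non-intent.
  \begin{itemize}
  \item[(i)] If $\cl{P\cap Q}=\cl P=\cl Q$, then $P\cap Q$ is a quasi-intent.
  \item[(ii)] For some intent $C$, $M\cap C$ is a quasi-intent with closure $C$.
  \item[(iii)] If $P$ violates $A$ via $c$, then $\cl P=\cl{cA}\subseteq\cl A$.
  \end{itemize}
\end{lemma}
\begin{proof}
  Claim (i) is immediate, and (iii) follows from~\eqref{eq:shift}. For (ii), take
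  a minimal intent $C$ such that $M\cap C$ is not an intent. By minimality,
  $\cl{M\cap C}=C$ and $M\cap C\cap D$ is an intent for every intent
  $D\nsupseteq M\cap C$.
\end{proof}

By (iii), a quasi-intent can only violate $\mathbf L$-sets whose closures are at
least as large as its own. This suggests dealing with the large closures first.

\begin{definition}\label{def:canon}
  Put $Q\prec P$ if either $\cl Q\supset\cl P$, or $\cl Q=\cl P$ and $Q\subset P$.
  A \emph{canonical pseudo-intent} is a quasi-intent $P$ which respects all
  canonical pseudo-intents $Q\prec P$. The set of canonical pseudo-intents is
  denoted by $\mathcal K$.
\end{definition}

Since $\prec$ is a strict order on a finite set, the recursion determines
$\mathcal K$ uniquely. A \emph{symmetry} of the context is a permutation of $Y$ which
maps intents to intents. A set of $\mathbf L$-sets or of FAIs is \emph{symmetric} if
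every symmetry maps it onto itself.

\begin{theorem}\label{th:canon}
  For every finite $\mathbf L$, every hedge, and every context, $\mathcal K$ is a
  symmetric system of pseudo-intents.
\end{theorem}
\begin{proof}
  Symmetry is clear from the definition. Suppose that a non-intent $M$ respects all
  members of $\mathcal K$. Then so does the quasi-intent $M\cap C$ from
  Lemma~\ref{le:quasi}\,(ii). Hence it belongs to $\mathcal K$ and respects itself,
  which is impossible. This proves (S1).

  For an intent $C$, let $\mathcal N_C$ consist of the quasi-intents with closure
  $C$ which respect all $Q\in\mathcal K$ with $\cl Q\supset C$. Every member of
  $\mathcal K$ with closure $C$ lies in $\mathcal N_C$. Therefore the minimal
  elements of $\mathcal N_C$ are canonical. Any other element of $\mathcal N_C$
  contains a minimal one and violates it via $1$. Thus the members of $\mathcal K$
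  with closure $C$ are exactly the minimal elements of $\mathcal N_C$.

  Now let $P,Q\in\mathcal K$ and let $P$ violate $Q$ via $c$.
  Lemma~\ref{le:quasi}\,(iii) gives $\cl P=\cl{cQ}\subseteq\cl Q$. Since
  $Q\not\prec P$, both have the same closure $C$. As $cQ\subseteq P\cap Q$, the
  closure of $P\cap Q$ is $C$ as well. So $P\cap Q\in\mathcal N_C$ by
  Lemma~\ref{le:quasi}\,(i), and minimality yields $P=P\cap Q=Q$. This proves (S2).
\end{proof}

\begin{theorem}\label{th:poly}
  The system $\mathcal K$ is computable in polynomial time from any complete
  set $\Gamma$.
\end{theorem}
\begin{proof}
  Call $cA$ a \emph{seed} if $c\in H$ and $A\Rightarrow B\in\Gamma$. A quasi-intent
  is not a model of $\Gamma$, so it contains a seed with the same closure. Moreover,
  an $\mathbf L$-set $P\ne C$ with closure $C$ is a quasi-intent iff it is closed
  under those ordinary rules of $\Gamma$ whose seeds have closure other than $C$.
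  Necessity is clear. Conversely, if $D\nsupseteq P$ is an intent, then no seed
  inside $P\cap D$ has closure $C$, so $P\cap D$ is a model of $\Gamma$.

  Process the closures $C$ of seeds, larger ones first. From each seed with closure
  $C$, run forward chaining with the rules just described and with the ordinary
  rules of $Q\Rightarrow\cl Q$ for all $Q\in\mathcal K$ with $\cl Q\supset C$. The
  result is the least element of $\mathcal N_C\cup\{C\}$ containing the seed. The
  minimal results other than $C$ are the minimal elements of $\mathcal N_C$. There
  are at most $|H|\cdot|\Gamma|$ seeds, so the total time is polynomial.
\end{proof}

\begin{example}\label{ex:two}
  Let $L=\{0,0.5,1\}$, let ${}^*$ be the identity, and let
  $\Gamma=\{\{y\}\Rightarrow\{z\}\}$. For both the \L ukasiewicz and the G\"odel
  operations, the quasi-intents are $P=\{{}^{0.5\!}/y\}$ and
  $Q=\{y,{}^{0.5\!}/z\}$, both are Pollandt pseudo-intents, and $Q\prec P$. In the
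  \L ukasiewicz case, $P$ violates $Q$ via $0.5$ and $\mathcal K=\{Q\}$. In the
  G\"odel case, $\mathcal K=\{P,Q\}$. In both cases, $\{\{y\}\}$ is another system.
\end{example}

The example shows that $\mathcal K$ need not give a minimal base. To measure the
difference, we look for non-intents which every complete set has to exclude one by
one.

\begin{definition}
  A quasi-intent $W$ is \emph{critical of level $j$} if
  \begin{itemize}
  \item[(C1)] $(j\rightarrow W)\cap\cl W=W$, and
  \item[(C2)] $c\rightarrow W$ is an intent for every $c\in H$ with $c\ngeq j$.
  \end{itemize}
  It is a \emph{target} if no proper subset of $W$ with the same closure is critical
  of level $j$. An $\mathbf L$-set $A$ \emph{serves} $W$ if $jA\subseteq W$ and
  $\cl{jA}=\cl W$.
\end{definition}

By (C1), $j\rightarrow W$ is not an intent and $j\,\cl W\nsubseteq W$. In
particular, $W$ determines its level.

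\begin{lemma}\label{le:crit}
  Let $W$ be critical of level $j$.
  \begin{itemize}
  \item[(i)] If $B\subseteq\cl A$, $c\in H$, $cA\subseteq W$, and $cB\nsubseteq W$,
    then $c\ge j$, $jB\nsubseteq W$, and $A$ serves $W$.
  \item[(ii)] $W$ violates $A$ iff $A$ serves $W$. In that case it violates $A$ via $j$.
  \item[(iii)] Each $\mathbf L$-set serves at most one target of level $j$.
  \end{itemize}
\end{lemma}
\begin{proof}
  (i) The $\mathbf L$-set $c\rightarrow W$ contains $A$ but not $\cl A$. So $c\ge j$
  by (C2), and $jA\subseteq W$. By~\eqref{eq:shift}, $cB\subseteq\cl W$. If
  $jB\subseteq W$, then $cB\subseteq(j\rightarrow W)\cap\cl W=W$, a contradiction.
  Hence $jB\nsubseteq W$. Thus $\cl{jA}\nsubseteq W$, and so $\cl{jA}=\cl W$.

  (ii) One direction is (i). If $A$ serves $W$, then $\cl W\subseteq\cl A$, and so
  $j\,\cl A\nsubseteq W$.

  (iii) The intersection of two such targets contains $jA$, so all three have the
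  same closure. It is a quasi-intent by Lemma~\ref{le:quasi}\,(i), and it inherits
  (C1) and (C2). Hence it equals both targets.
\end{proof}

\begin{lemma}\label{le:exists}
  If all intents are models of $\Sigma$ and $\Sigma$ is not complete, then some
  critical $\mathbf L$-set is a model of $\Sigma$. Consequently, $\mathcal P$
  satisfies \textup{(S1)} iff every target is served by a member of $\mathcal P$.
\end{lemma}
\begin{proof}
  Take a model $M$ which is not an intent, and a minimal $c\in H$ such that
  $N=c\rightarrow M$ is not an intent. The set $\{d\in H;\,dc=c\}$ is upward closed
  in $H$ and closed under $\otimes$, so it has a least element $j$, which is
  idempotent. Now $d\rightarrow N=dc\rightarrow M$ equals $N$ if $d\ge j$ and is an
  intent otherwise. Since $0\rightarrow N$ is an intent, $j\ne0$. Since
  $(d\vee d')\rightarrow N=(d\rightarrow N)\cap(d'\rightarrow N)$, $j$
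  satisfies~\eqref{eq:prime}. Thus $j$ is a level.

  Let $W=N\cap C$ be given by Lemma~\ref{le:quasi}\,(ii). It is a model of $\Sigma$,
  and (C1) and (C2) follow from
  $d\rightarrow W=(d\rightarrow N)\cap(d\rightarrow C)$.

  For the second claim, use Lemma~\ref{le:crit}\,(ii). Each critical $W$ contains a
  target of the same level and closure, and whatever serves this target serves $W$.
\end{proof}

\begin{theorem}\label{th:upper}
  Every system, and in particular $\mathcal K$, has at most $r\beta$ members.
\end{theorem}
\begin{proof}
  If a member $P$ is removed from a system, then (S1) fails. By
  Lemma~\ref{le:exists}, some target is served by $P$ and by no other member. So
  there are at least as many targets as members. By Lemma~\ref{le:crit}\,(i), each
  target is served by an antecedent of a fixed minimal base. By
  Lemma~\ref{le:crit}\,(iii), there are at most $r\beta$ targets.
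\end{proof}

The factor $r$ cannot be improved by any other definition which treats the attributes
alike, even if one gives up pseudo-intents altogether.

\begin{theorem}\label{th:lower}
  For every finite $\mathbf L$, every hedge, and every $\varepsilon>0$, there is a
  context with $\beta>0$ in which every symmetric complete set has at least
  $(r-\varepsilon)\beta$ FAIs.
\end{theorem}
\begin{proof}
  Let $J$ be the set of levels. For $j\in J$, put
  $\rho_j=j\rightarrow\bigvee\{c\in H;\,c\ngeq j\}$. By~\eqref{eq:prime},
  $\rho_j\ne1$. For $c\in H$, we have $c\rightarrow\rho_j=\rho_j$ if $c\ge j$, and
  $c\le\rho_j$ otherwise. In particular, $j\nleq\rho_j$.

  Let $V$ be a set of $s\ge3$ elements, $n=\binom s2$, and $Y=J\times V$. For a
  family $\alpha=(\alpha_j)_{j\in J}$ of subsets of $V$, let $M_\alpha(j,v)$ be $1$ if
  $v\in\alpha_j$ and $\rho_j$ otherwise. Consider those $M_\alpha$ which satisfy, for
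  every $j$,
  \begin{align}
    \text{if } |\alpha_j|\ge2 \text{ and } \alpha_i=V \text{ for all levels } i<j,
    \text{ then } \alpha_j=V.
    \label{eq:blocks}
  \end{align}
  They are closed under intersections. The shift by $c\in H$ keeps $\alpha_j$ for
  $j\le c$ and replaces the other $\alpha_j$ by $V$, which
  preserves~\eqref{eq:blocks}. Hence they are the intents of a context.

  We first bound $\beta$. Every model of the $|L|rs$ FAIs
  $\{{}^{a\!}/y\}\Rightarrow\cl{\{{}^{a\!}/y\}}$ has the form $M_\alpha$. Add the FAI
  $J\times p\Rightarrow Y$, with all degrees $1$, for each two-element $p\subseteq V$.
  By induction over the levels, the closure of $J\times p$ is $Y$, so all intents are
  models. The multiples of these FAIs by $j$ enforce~\eqref{eq:blocks} for $j$.
  Therefore $\beta\le n+|L|rs$.

  Now let $\Sigma$ be complete and put $T_j(A)=\{v;\,A(j,v)\nleq\rho_j\}$. Given $j$
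  and $p$, let $W=M_\alpha$, where $\alpha_j=p$, $\alpha_i=V$ for $i<j$, and
  $\alpha_i=\emptyset$ for the remaining $i$. As $W$ is not an intent, there are
  $A\Rightarrow B\in\Sigma$ and $c\in H$ with $cA\subseteq W$ and $cB\nsubseteq W$.
  Here $c\ge j$, since otherwise $c\rightarrow W$ is an intent. Thus
  $T_j(A)=T_j(cA)\subseteq p$. If the inclusion were strict, $cA$ would lie in an
  intent contained in $W$, and so would $cB$. Hence $T_j(A)=p$.

  The $r$ copies of $V$ can be permuted independently by symmetries. Let $\Sigma$ be
  symmetric. If some antecedent has $|T_j(A)|=2$ for two levels $j$, its orbit has at
  least $n^2$ elements. Otherwise, the $rn$ pairs $\langle j,p\rangle$ need distinct
  FAIs. So $|\Sigma|\ge rn$ once $n\ge r$. Finally, $rn/(n+|L|rs)$ tends to $r$ as
  $s$ grows.
\end{proof}

\begin{corollary}\label{cor:unique}
  Fix a finite $\mathbf L$ and a hedge.
  \begin{itemize}
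  \item[(i)] Every context has a symmetric minimal base iff $0$ and $1$ are the only
    idempotents in $H$. In that case, $\mathcal K$ gives such a base.
  \item[(ii)] Every context has exactly one system iff the hedge is globalization.
  \end{itemize}
\end{corollary}
\begin{proof}
  Claim (i) follows from Theorems~\ref{th:canon}, \ref{th:upper},
  and~\ref{th:lower}. In (ii), the ``if'' part was recalled in
  Section~\ref{sec:survey}. If $r\ge2$, some context has $|\mathcal K|>\beta$, and it
  also has a system of size $\beta$ by~\cite[Corollary~3]{Vy2}.

  Let $r=1$ and $h\in H\setminus\{0,1\}$. Then some power of $h$ is $0$. Take
  $Y=\{y\}$ with the single intent $\{y\}$. For $a<1$, let $n$ be least with
  $h^n\le a$. Then $\{{}^{a\!}/y\}$ violates $\{{}^{h\!}/y\}$ via $h^{n-1}$. So each
  of $\{{}^{h\!}/y\}$ and $\{{}^{0\!}/y\}$ forms a system by itself.
\end{proof}

We now ask when the reversal of the recursion is necessary. A choice of one system
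for each context is called \emph{inductive} if the following holds: whenever two
contexts with the same attributes agree on the closures of all subsets of $P$,
including $P$, then $P$ belongs to both chosen systems or to neither.

\begin{theorem}\label{th:inductive}
  For a finite $\mathbf L$ with a hedge, the following are equivalent:
  \begin{itemize}
  \item[(i)] $H$ is idempotent;
  \item[(ii)] in every context, the Pollandt pseudo-intents form a system;
  \item[(iii)] there is an inductive choice of systems.
  \end{itemize}
  If they hold, the Pollandt pseudo-intents are exactly the canonical ones.
\end{theorem}
\begin{proof}
  Assume (i). Suppose that a quasi-intent $P$ violates a quasi-intent $Q$ via $c$ and
  that $\cl P\ne\cl Q$. Then $\cl{cQ}=\cl P\ne\cl Q$, so
  $c\,\cl Q\subseteq\cl{cQ}\subseteq Q$. Multiplying by $c=cc$ gives
  $c\,\cl Q\subseteq cQ\subseteq P$, a contradiction. Hence $\mathcal N_C$ consists of
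  all quasi-intents with closure $C$. So $\mathcal K$ does not change if we keep the
  intents and replace the hedge by globalization. Under globalization, the only
  system consists of the Pollandt pseudo-intents. This proves (ii) and the last
  claim. Clearly, (ii) implies (iii).

  Assume (iii) and suppose that (i) fails. For $d\in H$, let $d_*$ be the supremum of
  the elements of $H$ strictly below $d$. Take a minimal non-idempotent $b\in H$.
  Suprema of idempotents are idempotent, so $b_*<b$. Let $j$ be the least element of
  $\{d\in H;\,db=b\}$. Then $j$ is idempotent, $b<j$, and $db\le b_*$ for all $d\in H$
  with $d\ngeq j$. It follows that $j_*b\le b_*$ and $b\le j_*<j$.

  Take two attributes, write $\mathbf L$-sets as pairs, and put
  \[
    \Gamma_1=\{(0,0)\Rightarrow(0,b_*),\ (b,0)\Rightarrow(0,b)\},\qquad
    \Gamma_2=\Gamma_1\cup\{(j,0)\Rightarrow(0,j)\}.
  \]
  Under $\Gamma_1$, the closure of $(u,v)$ is $(u,v\vee b)$ if $b\le u$, and
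  $(u,v\vee b_*)$ otherwise. Under $\Gamma_2$, the second degree is in addition joined
  with $\varphi(u)$, the greatest $cj\le u$ with $c\in H$. If $ju\le b$, then
  $\varphi(u)\le b$, so either $\varphi(u)=b\le u$ or $\varphi(u)\le b_*$. Hence the two
  closures agree on all $(u,v)$ with $ju\le b$. Let $\mathcal P_1$ and $\mathcal P_2$
  be the chosen systems.

  Under $\Gamma_1$, the non-intent $(b,b_*)$ violates some $A=(u,v)\in\mathcal P_1$
  via some $c$. This requires $b\le u$ and $cb\nleq b_*$. So $c\ge j$, $ju\le b$, and
  $jv\le b_*$. In particular $b\nleq v$. Since the choice is inductive,
  $A\in\mathcal P_2$.

  From now on we work with $\Gamma_2$. The non-intent $(j,j_*)$ violates some
  $B=(u',v')\in\mathcal P_2$ via some $c$. This requires $c\varphi(u')=j$. So
  $c\ge j$, $u'\ge j$, and $jv'\le j_*$. Hence $B\ne A$, $bB\subseteq(b,b_*)$, and
  $b\,\cl B=(b,b)\nsubseteq A$. As $A$ respects $B$, we get $b_*\nleq v$.

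  Therefore $Z=A\cap(0,b_*)$ is not an intent. Being the intersection of $A$ with an
  intent, it respects all members of $\mathcal P_2$ other than $A$. It respects $A$
  too, since $cA\subseteq Z$ gives $cb\le cu=0$ and thus $c\,\cl A=cA$. This
  contradicts (S1).
\end{proof}

\section{Computational Results and Comments}\label{sec:all}
We turn to the task of the graph-based method, which is to find all systems. Up to
the end of the proof of Theorem~\ref{th:list}, \emph{we assume that $H$ is
idempotent}.

Let $W$ be critical of level $j$. For $c\ngeq j$, (C2) gives
$c\,\cl W\subseteq W$, and hence
\begin{align}
  c\,\cl W=cW \qquad (c\in H,\ c\ngeq j).
  \label{eq:flat}
\end{align}
We say that $A$ \emph{breaks} a target $W$ of level $j$ if $jW\subseteq A$ and
$j\,\cl W\nsubseteq A$. By~\eqref{eq:flat}, this means that $A$ is not a model of
$jW\Rightarrow j\,\cl W$. Intents break no target, and each critical $\mathbf L$-set
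breaks a target of the same level and closure contained in it. So, by
Lemma~\ref{le:exists}, the non-intents are exactly the $\mathbf L$-sets which break
a target.

\begin{lemma}\label{le:break}
  If $A$ violates $B$ via $c$, then $A$ breaks a target $W$ of some level $j\le c$
  such that $jW\subseteq\cl B$. Moreover, for any target $W$ of level $j$:
  \begin{itemize}
  \item[(i)] whether $A$ breaks $W$, and whether it serves $W$, depends only on $jA$;
  \item[(ii)] $A$ both breaks and serves $W$ iff $jA=jW$;
  \item[(iii)] if $A$ serves $W$, then $A$ breaks some target of level $\le j$;
  \item[(iv)] $W$ breaks no other target of level $\le j$.
  \end{itemize}
\end{lemma}
\begin{proof}
  The $\mathbf L$-set $(c\rightarrow A)\cap\cl B$ contains $B$ but not $\cl B$, so it
  breaks a target $W$ of some level $j$. From $jW\subseteq\cl B$ we get
  $j\,\cl W\subseteq\cl B$. Hence $cjW\subseteq A$ and $cj\,\cl W\nsubseteq A$.
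  By~\eqref{eq:flat}, $c\ge j$, and so $A$ breaks $W$.

  Claim (i) follows from $jj=j$. For (ii), $jW\subseteq A$ and $jA\subseteq W$ give
  $jA=jW$; conversely, $W$ breaks and serves itself. If $A$ serves $W$, then
  $j\,\cl A\nsubseteq W$ and $jA\subseteq W$, so $A$ violates itself via $j$. The
  first claim now gives (iii). If $W$ breaks a target $W'$ of level $j'\le j$, it
  violates $W'$ via $j'$. By Lemma~\ref{le:crit}, $j'=j$ and $W'$ serves both $W$ and
  $W'$, so $W=W'$. This is (iv).
\end{proof}

\begin{theorem}\label{th:describe}
  Let $H$ be idempotent. A set $\mathcal P$ of non-intents is a system iff the
  following hold for every target $W$:
  \begin{itemize}
  \item[(a)] some member of $\mathcal P$ serves $W$;
  \item[(b)] if a member of $\mathcal P$ breaks $W$, then it serves $W$ and no other
    member does.
  \end{itemize}
\end{theorem}
\begin{proof}
  By Lemma~\ref{le:exists}, (a) is (S1). Let $\mathcal P$ be a system, let
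  $A\in\mathcal P$ break $W$ of level $j$, and let $B\in\mathcal P$ serve $W$. Then
  $jB\subseteq jW\subseteq A$ and $j\,\cl W\subseteq j\,\cl B$. So $A$ violates $B$,
  and $A=B$. This gives (b).

  Conversely, assume (b) and let $A\in\mathcal P$ violate $B\in\mathcal P$ via $c$.
  Take $W$ and $j\le c$ from Lemma~\ref{le:break}. By (b), $A$ serves $W$, so
  $jB\subseteq jA=jW\subseteq j\,\cl B$. By~\eqref{eq:shift},
  $\cl{jB}=\cl{jA}=\cl W$. Hence $B$ serves $W$, and $A=B$ by (b).
\end{proof}

Conditions (a) and (b) can be met one level at a time, and no choice made on the way
leads to a dead end.

\begin{theorem}\label{th:list}
  Let $\mathbf L$ be finite and let $H$ be idempotent. Given a complete set $\Gamma$,
  all systems can be listed without repetition, with polynomial delay and in
  polynomial space.
\end{theorem}
\begin{proof}
  We first compute the targets. Each target of level $j$ is served by an antecedent
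  $A$ from $\Gamma$. For each $A$ and $j$, put $C=\cl{jA}$ and enlarge $W=jA$ until it
  is stable under three operations: the rules describing quasi-intents with closure
  $C$ in the proof of Theorem~\ref{th:poly}, adding $(j\rightarrow W)\cap C$, and
  adding $c\,\cl{c\rightarrow W}$ for $c\ngeq j$. These are monotone and stay inside
  $C$. The result is the least critical $\mathbf L$-set of level $j$ served by $A$, or
  $C$ if there is none. The targets are the minimal results other than $C$, taken for
  each level and closure. There are at most $r|\Gamma|$ of them.

  \emph{Partial systems.}
  Number the levels $j_1,\dots,j_r$ so that smaller levels come first, and put
  $e_i=j_1\vee\dots\vee j_i$. Then $e_0=0$, $e_r=1$, and the levels $\le e_i$ are
  exactly $j_1,\dots,j_i$. An \emph{$i$-system} is a set of $\mathbf L$-sets $A=e_iA$,
  each breaking a target of level $\le e_i$, which satisfies (a) and (b) for all
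  targets of level $\le e_i$. By (b), it has no more members than there are targets.
  The only $0$-system is empty, and the $r$-systems are the systems.

  Fix $i\ge1$ and put $j=j_i$, $e=e_{i-1}$, and $f=ej$. Thus $f$ is the supremum of the
  levels $<j$. The $\mathbf L$-sets $A=e_iA$ correspond bijectively to the pairs
  $\langle E,X\rangle$ with $E=eE$, $X=jX$, and $fE=fX$, by
  \[
    E=eA,\qquad X=jA,\qquad A=E\cup X.
  \]
  Given an $i$-system, keep the members which break a target of level $\le e$ and
  multiply them by $e$. By (b) and Lemma~\ref{le:break}\,(i),\,(iii), the results are
  distinct and form an $(i-1)$-system. We call it the \emph{parent}.

  \emph{Extending a parent.}
  Call $X=jX$ \emph{free} if it breaks no target of level $j$. Given an
  $(i-1)$-system $\mathcal Q$, form pairs $\langle E,X\rangle$ as follows.
  \begin{enumerate}
  \item
    For each $E\in\mathcal Q$ which breaks a target of level $<j$, choose a free $X$
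    with $fX=fE$. Let $\mathcal U$ be the set of targets of level $j$ served by none
    of these $X$.
  \item
    For each remaining $E\in\mathcal Q$, in a fixed order, either choose a free $X$
    with $fX=fE$, or choose $W\in\mathcal U$ with $fW=fE$, put $X=jW$, and remove $W$
    from $\mathcal U$.
  \item
    For each $W$ left in $\mathcal U$, put $X=jW$ and choose $E=eE$ with $fE=fW$ which
    breaks no target of level $\le e$.
  \end{enumerate}
  By Lemma~\ref{le:break}\,(iii), the members created in step~3 serve no target of
  level $\le e$, and the free $X$ of step~2 serve no target of level $j$. By
  Lemma~\ref{le:crit}\,(iii) and Lemma~\ref{le:break}\,(iv), the only target of level
  $j$ which $jW$ serves or breaks is $W$. Thus a target of level $j$ is either served
  in step~1 and broken by no member, or it is served by just one member, which is
  also the only one to break it. So the result is an $i$-system with parent
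  $\mathcal Q$.

  Conversely, consider any $i$-system with parent $\mathcal Q$. By (b) and
  Lemma~\ref{le:break}\,(ii), each member has $X$ free or $X=jW$ for a target $W$ of
  level $j$. By Lemma~\ref{le:break}\,(iv), the second case is excluded for the members
  treated in step~1. By (b), the targets $W$ occurring in the second case are distinct
  and lie in the initial $\mathcal U$. By (a), they exhaust it. A member which does
  not contribute to the parent breaks a target of level $j$, so it falls under the
  second case. Hence the $i$-system arises from exactly one sequence of choices.

  \emph{Listing the choices.}
  Apart from the explicit choice of $W$ in step~2, each choice has the following form.
  We are given $d\in\{j,e\}$ and $Z=fZ$. We seek $M=dM$ with $fM=Z$ which is closed
  under the ordinary rules ``if $j'W'\subseteq M$, add $j'\,\cl{W'}$'', where $W'$ ranges
  over the targets of levels $j'\le d$ with $j'\nleq f$. (In step~3, targets of levels
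  $\le f$ are not broken, by Lemma~\ref{le:break}\,(iv).)

  By~\eqref{eq:flat}, applying these rules does not change $fM$. So a solution exists:
  close $Z$ under the rules. Represent $M$ by the set of pairs $\langle y,a\rangle$
  with $a=da\le M(y)$. The solutions are then the closed sets of a closure operator on
  $\{\langle y,a\rangle;\,a=da,\ fa\le Z(y)\}$, namely the one which takes the supremum
  with $Z$ and applies the rules. It is computable in polynomial time, so Ganter's
  algorithm~\cite{Ga} lists the solutions with polynomial delay and in polynomial
  space.

  Altogether, the systems are the leaves of a tree of polynomial depth in which every
  inner node has a child and the children can be listed with polynomial delay.
  Depth-first search finishes the proof.
\end{proof}

On finite BL-chains, which include the \L ukasiewicz and G\"odel chains, the
assumption of Theorem~\ref{th:list} marks the exact boundary of tractability.

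\begin{theorem}\label{th:tri}
  Let $\mathbf L$ be a finite BL-chain with a hedge, and let the input be a set of FAIs.
  \begin{itemize}
  \item[(i)] If $H=\{0,1\}$, there is exactly one system.
  \item[(ii)] If $H\ne\{0,1\}$ is idempotent, the systems can be listed with
    polynomial delay, so uniqueness is decidable in polynomial time. Counting the
    systems is $\#\mathrm P$-complete.
  \item[(iii)] If $H$ is not idempotent, deciding whether there is exactly one system
    is $\mathrm{coNP}$-complete, and counting the systems is $\#\mathrm P$-complete.
    They cannot be listed in output-polynomial time unless $\mathrm P=\mathrm{NP}$.
  \end{itemize}
  Here $\#\mathrm P$-completeness is meant under Turing reductions.
\end{theorem}
\begin{proof}
  Claim (i) and the first part of (ii) are already known to us. A system has at most
  $r|\Gamma|$ members, and (S1) and (S2) can be checked by computing least models. This
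  gives membership in $\mathrm{coNP}$ and $\#\mathrm P$. In both reductions below,
  $\Phi$ is a set of classic implications $\alpha\Rightarrow\alpha'$ over a set $V$,
  and $[\alpha]$ is the closure of $\alpha\subseteq V$ under $\Phi$.

  \emph{Hardness in} (ii).
  Let $h'<h<1$ be the three largest elements of $H$, and let $m$ be the largest element
  of $L\setminus\{1\}$. Let the closed sets of $\Phi$ be the down-sets of a partial order
  on $V$. Counting them is $\#\mathrm P$-complete~\cite{PB}. Put $Y=V\cup\{g,k\}$ and
  view subsets of $V$ as $\mathbf L$-sets with degrees $0$ and $1$. Let $\Delta$ consist
  of $hV\Rightarrow mV$ and of $mV\cup\alpha\Rightarrow\alpha'$ for
  $\alpha\Rightarrow\alpha'\in\Phi$. Put
  \[
    R=hV\cup\{{}^{h\!}/g,{}^{h'\!}/k\},\qquad
    \Gamma=\Delta\cup\{R\Rightarrow\{{}^{h\!}/k\}\}.
  \]
  The ordinary rules of $\Delta$ are trivial for $c\le h$, and those of the last FAI are
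  trivial for $c\le h'$. By Lemma~\ref{le:crit}, there is no target of level $<h$, and
  every target of level $h$ is served by $R$. The $\mathbf L$-set $R\cup mV$ is critical
  of level $h$, so there is exactly one target $W$ of level $h$, and $hW=R$. In a chain,
  step~3 above leaves no choice, as $e=f$. Therefore the systems correspond bijectively
  to the $X$ with $hX=R$ which break no target of level $1$.

  These are exactly the models of $\Delta$ with $hX=R$. Indeed, by~\eqref{eq:flat}, the
  closure of a target of level $1$ is produced by $\Delta$ alone, so models of $\Delta$
  do not break it. If $X$ is not a model of $\Delta$, then $X\cap V$ breaks a target.
  This target has level $1$ because $R(g)\ne0$, and its closure lies inside $V$, so $X$
  breaks it too. Hence the number of systems is the number of down-sets multiplied by
  $|\{a\in L;\,a\ge h\}|$, the number of choices for $X(g)$.

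  \emph{Hardness in} (iii).
  Let $h$ be the largest non-idempotent element of $H$, and let $j$ be its successor in
  $H$. Let $e$ be the largest idempotent of $L$ below $h$, let $b$ be its successor in
  $L$, and put $a=h\rightarrow b$. Then $e<b\le h<j$, and all $c\in H$ with $c\ge j$ act
  by minimum. The \L ukasiewicz operations above $e$ give
  \[
    ha=b<a,\qquad cb=ce \text{ for } c\le h,\qquad ca=ce \text{ for } c<h.
  \]
  Let $\Phi$ be arbitrary, fix $k\in V$, and put $Y=V\cup\{g,u,u'\}$. For
  $\alpha\subseteq V$, let $\enc\alpha$ have degree $b$ on $\alpha$, degree $1$ on $u$
  and $u'$, and degree $e$ elsewhere. Put $\enc\alpha^g=\enc\alpha\cup\{g\}$. Let
  $\Gamma$ consist of
  \[
    \{{}^{j\!}/y\}\Rightarrow\{y\}\ \ (y\in Y),\quad
    \enc\alpha\Rightarrow\enc{\alpha'}\ \ (\alpha\Rightarrow\alpha'\in\Phi),\quad
    \enc V^g\Rightarrow\{{}^{a\!}/k\}.
  \]
  By the identities above, the intents are the $M$ closed under four kinds of ordinary
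  rules:
  \begin{itemize}
  \item[(R1)] if $M(y)\ge j$, raise $M(y)$ to $1$;
  \item[(R2)] if $\enc\alpha\subseteq M$ and $\alpha\Rightarrow\alpha'\in\Phi$, add
    $\enc{\alpha'}$;
  \item[(R3)] if $h\enc\emptyset^g\subseteq M$, add $\{{}^{b\!}/k\}$;
  \item[(R4)] if $\enc V^g\subseteq M$, add $\{{}^{a\!}/k\}$.
  \end{itemize}
  The closure of $\enc\alpha$ is $\enc{[\alpha]}$. Each of $\enc\gamma$ and
  $\enc\gamma^g$ respects $\enc\alpha$ iff $\gamma$ is a classic model of
  $\alpha\Rightarrow[\alpha]$.

  Let $\mathcal P_\alpha$ consist of all $\{{}^{j\!}/y\}$ (omitted if $j=1$), of
  $\enc\pi$ for all classic pseudo-intents $\pi$ of $\Phi$, and of $\enc\alpha^g$. We
  claim that the systems are exactly the $\mathcal P_\alpha$ with
  \begin{align}
    [\alpha]=\alpha \quad\text{and}\quad [\alpha\cup\{k\}]=V.
    \label{eq:alpha}
  \end{align}
  Assume~\eqref{eq:alpha}. The closure of $\enc\alpha^g$ contains $\{{}^{a\!}/k\}$, so
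  the FAIs given by $\mathcal P_\alpha$ entail $\Gamma$, which is (S1). To check (S2),
  note that $\{{}^{j\!}/y\}$ contains no multiple of another member by $c\ne0$. The
  remaining members are closed under (R1), so they respect $\{{}^{j\!}/y\}$. Each
  $\enc\pi$ is respected by the other $\enc{\pi'}$ and by $\enc\alpha^g$, as in the
  classic case. Finally, $c\enc\alpha^g\subseteq\enc\pi$ forces $c\le e$, and then
  $\enc\pi$ contains every multiple by $c$.

  Conversely, let $\mathcal P$ be a system. Suppose $j<1$ and let $\{{}^{j\!}/y\}$
  violate $A\in\mathcal P$ via $c$. Its proper subsets are intents and its closure is
  $\{y\}$. So $cA=\{{}^{j\!}/y\}$ and $c>j$, whence $A=\{{}^{j\!}/y\}$. Thus all these
  $\mathbf L$-sets belong to $\mathcal P$, and the other members are closed under (R1).

  If $\gamma\ne[\gamma]$, then $\enc\gamma$ violates some $A\in\mathcal P$ via some $c$.
  Forward chaining from $cA$ leaves $\enc\gamma$, so it uses (R2). Hence $cA$ is at
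  least $j$ on $u$ and $u'$, and at least $e$ elsewhere. This gives $c\ge j$ and
  $A=\enc\pi$ for some $\pi\subseteq\gamma$. So the sets $\pi$ with
  $\enc\pi\in\mathcal P$ satisfy the classic versions of (S1) and (S2), that is, they
  are the classic pseudo-intents of $\Phi$.

  Similarly, $\enc V^g$ violates some $A\in\mathcal P$ via some $c$, and forward
  chaining from $cA$ uses (R4). Hence $cA$ is at least $j$ on $g$, $u$, $u'$, and at
  least $e$ on $V$. This gives $c\ge j$ and $A=\enc\alpha^g$ with
  $[\alpha\cup\{k\}]=V$. Since $A$ respects all $\enc\pi$, we have $[\alpha]=\alpha$. So
  $\mathcal P$ contains the system $\mathcal P_\alpha$ and equals it. The claim is
  proved.

  Now take a CNF formula with at least one variable, and add the clause $x\vee\neg x$
  for each variable $x$. Let $V$ consist of the literals, the clauses, and $k$. Let
  $\Phi$ contain $\{x,\neg x\}\Rightarrow\{k\}$ for each variable $x$,
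  $\{t\}\Rightarrow\{k\}$ for each clause $t$, $\{k,\ell\}\Rightarrow\{t\}$ for each
  literal $\ell$ of $t$, and $T\Rightarrow V$, where $T$ is the set of all clauses.

  The only solution of~\eqref{eq:alpha} containing $k$ is $V$. The closed sets without
  $k$ are the consistent sets of literals. Such a set satisfies~\eqref{eq:alpha} iff it
  meets every clause, that is, iff it is a satisfying assignment. So the number of
  systems is one more than the number of satisfying assignments, which proves both
  hardness claims. An output-polynomial listing algorithm would decide satisfiability
  when stopped at its time bound for a single system.
\end{proof}

Our results show that the properties of the Guigues--Duquenne base separate once
hedges are allowed. A canonical system exists for every finite $\mathbf L$. It gives
a minimal base in all contexts exactly when no value of the hedge other than $0$ and
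$1$ is idempotent, as on \L ukasiewicz chains. It obeys the classic recursion in all
contexts exactly when every value is idempotent, as on G\"odel chains. Only
globalization has both properties.

Two problems remain open. First, we proved Theorem~\ref{th:tri} only for BL-chains.
We do not know the complexity of listing all systems for non-idempotent $H$ on
general finite residuated lattices, for instance on nilpotent minimum chains. Second,
the proof of Theorem~\ref{th:canon} uses finiteness and, about the multiples, only
$cA\subseteq A$ and~\eqref{eq:shift}. It would be useful to know what takes the place
of the factor $r$ when the multiplication is not commutative.

\end{document}
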